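# Multistage Stochastic Programs with Two Variables per Inequality: A Quasi-Polynomial Approximation Scheme from a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling methods for multistage stochastic programs with dependent data typically need a number of scenarios that is exponential in the number of stages. We remove this exponential for feasible programs with bounded variables, nonnegative separable convex Lipschitz costs, and at most two variables in each inequality. The horizon, the state dimension and the dependence between stages are arbitrary, and relatively complete recourse is not assumed. The method needs only a simulator that can be restarted at a node of a finite scenario tree.

With variables and costs scaled to $[0,1]$, our policy has expected cost at most $(1+\varepsilon)\,\mathrm{OPT}+\delta$. With probability at least $1-\delta$ it meets all constraints simultaneously to within $\delta$. It uses $N^{O(\varepsilon^{-2}\log N)}$ simulator calls and arithmetic operations, where $N$ is the size of a single scenario problem divided by $\varepsilon\delta$. Among methods that, like ours, fix the shape of the sample tree in advance, $N^{\Omega(\log N)}$ scenarios are necessary. With three variables per inequality, every method needs $2^{N^{\Omega(1)}}$.

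**Keywords:** multistage stochastic programming, feasibility cuts, conditional sampling, two variables per inequality, approximation scheme

## 1 Introduction

The multistage stochastic decomposition (MSD) algorithm of Sen and Zhou (2014) is driven by a simulator and allows general dependence between stages. It also separates the generation of scenarios from the optimization. Its analysis is asymptotic, requires that every scenario eventually be visited, and assumes relatively complete recourse. Sen and Zhou note that feasibility cuts could replace the last assumption, and that their subproblems retain special structure such as that of a network. We ask whether such structure allows a simulator to produce a good policy, feasibility cuts included, while leaving almost all of the tree unseen.

Existing finite-sample results do not answer this question.

- **General dependence.** The bounds for sample averages and nested stochastic approximation are exponential in the number of stages (Shapiro 2006, Swamy and Shmoys 2012, Lan and Zhou 2021, Şen et al. 2026).
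- **Independent stages.** Dual dynamic programming is polynomial in the horizon, but its bounds are exponential in the state dimension (Lan 2022, Leclère 2026).
- **Feasibility.** Multistage counterparts of the guarantee of Calafiore and Campi (2005) restrict the policy to a parametric family (Vayanos et al. 2012), assume independent stages (Liu 2020), or branch at every stage (Maggioni et al. 2025).

The closest work uses nested simulation of limited depth. Chen and Goldberg (2018) treat optimal stopping. Cetin et al. (2025) treat packing problems, including bipartite independent set, and Zhang and Jaillet (2025) treat convex programs coupled through the objective. For $T$ stages, the last two papers obtain a total error of order $\varepsilon T$ with work exponential in a power of $1/\varepsilon$. Hard constraints that link many stages demand much finer accuracy. For instance, the chain $x_1\le x_2\le\dots\le x_T$ in $[0,1]$ says nothing about $x_1$ and $x_T$ once each link is relaxed by $1/(T-1)$. At that accuracy their bounds are exponential in a power of $T$.

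We consider programs in which each inequality involves at most two variables. The two may belong to any stages, and all coefficients may be random. Examples include precedence constraints with random lags and deadlines, ramping limits, and nested investment decisions. The storage and release limits of reservoirs in series also have this form when written in cumulative releases.

Suppose that the program is feasible, that its $J$ variables lie in $[0,1]$, and that each scenario has at most $m$ inequalities. Suppose also that each variable has a convex, 1-Lipschitz cost with values in $[0,1]$. Put $N=(J+m+T)/(\varepsilon\delta)$. Our main result, Theorem 4.6, implements a policy with

$$N^{O(\varepsilon^{-2}\log N)}$$

calls to a restartable simulator. The expected cost is at most $(1+\varepsilon)\mathrm{OPT}+\delta$, and with probability at least $1-\delta$ no constraint is violated by more than $\delta$. For fixed $\varepsilon$ the work is quasi-polynomial in the horizon, the dimension and $1/\delta$ together. We know of no earlier subexponential bound for this class.

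The main new device is a rule for combining feasibility cuts. A single valid cut may depend on exponentially many scenarios. We give each cut a weight that bounds the number of scenarios behind it, and we allow an old cut into a new one only if it supplies at most half of the new weight. Cuts of polynomial weight then need only logarithmically many levels of simulation. The rule is enough to let decisions be extended from stage to stage, because the lighter of two cuts can always be attached to the derivation of the heavier. Cuts of larger weight are ignored, at the price of a small probability of failure.

The other ingredients are adapted from earlier work:

- The reduction to binary variables is due to Hochbaum et al. (1993) and Hochbaum and Naor (1994).
- Costs are handled by a two-sided form of the proportional allocation method of Agrawal et al. (2018). It is applied to a matching problem of the kind used by Fischer et al. (2002).
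- Evaluating only the required part of an iteration on a huge graph goes back to Parnas and Ron (2007), and appears in the papers on nested simulation cited above.
- Our rule for cuts draws on heavy paths (Sleator and Tarjan 1983) and on Lipschitz extension (McShane 1934).

Section 2 states the model, section 3 describes the algorithm, and section 4 proves its guarantees. Lower bounds are given in section 5 and conclusions in section 6.

## 2 Multistage Models with Two Variables per Inequality

The stages are $t=0,\dots,T$. Uncertainty is described by a finite scenario tree in which every node has positive probability. None of our upper bounds depends on the size of this tree. Node $n$ belongs to stage $t(n)$, and a scenario $\omega$ is a path from the root to a leaf.

Variable $x_i\in[0,1]$, $i=1,\dots,J$, is chosen at a given stage $\tau(i)$. Under a *policy*, its value depends only on the node reached at that stage, and possibly on independent randomization. The problem is

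$$\mathrm{OPT}=\operatorname{Min}\Big\{E\sum_{i=1}^J f_i(x_i,\omega)\;:\;\alpha x_i+\alpha' x_j\le\beta\ \text{ for all }(i,j,\alpha,\alpha',\beta)\in\mathcal C(\omega)\text{ and all }\omega\Big\}.\tag{1}$$

The data may depend on the whole scenario. We make four assumptions.

**A1)** Each list $\mathcal C(\omega)$ has at most $m$ inequalities. Their coefficients are arbitrary real numbers.

**A2)** Each $f_i(\cdot,\omega)$ is convex and 1-Lipschitz on $[0,1]$, with values in $[0,1]$.

**A3)** Some policy satisfies all constraints in all scenarios.

**A4)** Given a node $n$, a simulator returns an independent scenario from the conditional distribution given $n$. It reports the nodes of this scenario and its list $\mathcal C(\omega)$, and allows its costs to be evaluated.

Assumption A4 asks for more than the sampling from the root used by MSD. Assumption A3 does not say that a decision satisfying the current constraints can be continued.

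A decision vector is *$\delta$-feasible* in $\omega$ if it violates no inequality by more than $\delta$ times the sum of the absolute values of that inequality's coefficients. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, and $N=(J+m+T)/(\varepsilon\delta)$.

### 2.1 The binary form

The algorithm works with binary variables $X_v$, $v\in V$, each chosen at a stage $\tau(v)$. Two indices $\top,\bot\in V$ of stage 0 denote the constants $X_\top=1$ and $X_\bot=0$. Each scenario has a set $\mathcal I(\omega)\subseteq V\times V$ of *implications* and charges $a_v(\omega),b_v(\omega)\ge0$. The binary problem is

$$\mathrm{OPT}_B=\operatorname{Min}\Big\{E\sum_{v}\big[a_v(1-X_v)+b_vX_v\big]\;:\;X_u\le X_v\ \text{ for all }(u,v)\in\mathcal I(\omega)\text{ and all }\omega\Big\}.\tag{2}$$

To pass from (1) to (2), let $D=\lceil 8J/\delta\rceil$. Give $x_i$ two integer copies $p_i,p_i'\in\{0,\dots,D\}$ of stage $\tau(i)$, and decode by

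$$x_i=\tfrac12\big[p_i/D+(1-p_i'/D)\big].\tag{3}$$

A term $\alpha x_i$ is the average of $\alpha p_i/D$ and $\alpha(1-p_i'/D)$. One of these is nondecreasing in its integer variable and is denoted $[\alpha x_i]^\uparrow$. The other is nonincreasing and is denoted $[\alpha x_i]^\downarrow$. With $\beta'=\beta+\delta(|\alpha|+|\alpha'|)$, replace each inequality of (1) by

$$[\alpha x_i]^\uparrow+[\alpha'x_j]^\downarrow\le\beta',\qquad [\alpha x_i]^\downarrow+[\alpha'x_j]^\uparrow\le\beta'.\tag{4}$$

Replace the cost of $x_i$ by $\frac12f_i(p_i/D,\omega)+\frac12f_i(1-p_i'/D,\omega)$.

For each integer variable $p$, introduce the binary variables $[p\ge k]$, $k=1,\dots,D$, with implications from $[p\ge k+1]$ to $[p\ge k]$. The value of $p$ is decoded as their sum. Read $[p\ge0]$ as $\top$ and $[p\ge D+1]$ as $\bot$.

Each inequality in (4) has the form $F(p)\le G(\tilde p)$ with $F$ and $G$ nondecreasing. For each $k=0,\dots,D$ we impose the implication from $[p\ge k]$ to $[\tilde p\ge k']$. Here $k'$ is the least value with $G(k')\ge F(k)$, or $D+1$ if there is none.

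The cost $\varphi$ of an integer variable is nonincreasing up to its minimum and nondecreasing after it. With $c_k=\varphi(k)-\varphi(k-1)$, this gives

$$\varphi(p)=\min\varphi+\sum_{k=1}^D\Big(c_k^-\big(1-[p\ge k]\big)+c_k^+\,[p\ge k]\Big),\tag{5}$$

where $c^\pm=\max\{\pm c,0\}$. These coefficients are the charges, and $\min\varphi$ is added to $b_\top$. We write $\nu=|V|=2JD+2$.

## 3 The Balanced Cut Algorithm

The parameters are

$$L=\Big\lceil\frac{8J\nu}{\delta}\Big\rceil,\quad H=\lceil\log_2L\rceil,\quad \gamma=\frac{\varepsilon}{10},\quad \Delta=\Big\lceil\frac{\ln(\nu/\gamma)}{\gamma}\Big\rceil,\quad K=\Delta+\Big\lceil\frac\Delta\gamma\Big\rceil+1,$$

$$M=\Big\lceil\max\big\{48J\nu^2L/\delta,\ (16J\nu K/\delta)^2\big\}\Big\rceil .$$

A *batch* at node $n$ consists of $M$ scenarios simulated from $n$. All batches are independent of each other and of the scenario that is actually realized.

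We describe the algorithm as if it ran at every node of the tree. Subsection 3.4 explains how to carry out only the part that is needed.

---

1. **Generate feasibility cuts.** In each of $H$ rounds, every node draws a batch and stores the cuts that have a balanced derivation on one of its scenarios.

2. **Select targets.** In each of $K$ rounds, every node draws a batch and moves the heights of its variables up or down by one. A random threshold on the final heights defines, in each scenario, a set $P(\omega)$ of variables that should be 1 and a set $Q(\omega)$ of variables that should be 0.

3. **Label and decide.** Along the realized scenario, give each variable a label $y_v\in\{0,\dots,L\}$ when its stage arrives. Set $X_v=1$ exactly when $y_v$ reaches a second random threshold.

---

### 3.1 Generate feasibility cuts

A *cut* at node $n$ is a triple $(u,v,\ell)$ with $\tau(u),\tau(v)\le t(n)$ and a positive integer *weight* $\ell$. It stands for the inequality $X_u\le X_v$ at $n$.

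Each scenario $\omega$ has a directed multigraph on $V$. Its arcs are the implications in $\mathcal I(\omega)$, each of weight 1, and the cuts stored at the nodes of $\omega$. The weight of a walk is the sum of the weights of its arcs. A walk of weight $\ell\ge1$ is **balanced** if every cut on it has weight at most $\ell/2$. In particular, a single implication is a balanced walk.

In round $j=1,\dots,H$, node $n$ draws a new batch. For $2^{j-1}\le\ell<2^j$ and $\tau(u),\tau(v)\le t(n)$, it stores $(u,v,\ell)$ if some scenario of the batch has a balanced walk of weight exactly $\ell$ from $u$ to $v$. The walk may pass through variables of any stage. Its cuts have weight less than $2^{j-1}$, so they all come from earlier rounds.

After round $H$, let $\mathrm{Out}_\omega(v)$ be the set of indices reachable from $v$ in the graph of $\omega$ by any walk. Let $\mathrm{In}_\omega(v)$ be the set of indices from which $v$ is reachable. Both sets contain $v$.

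### 3.2 Select targets

Each $w\in V$ has an integer *height* at each node of stage $\tau(w)$, initially 0. Write $h_w=h_w(\omega)$ for its height on scenario $\omega$.

On each scenario, split the charge $a_v$ among the $w\in\mathrm{Out}_\omega(v)$ in proportion to $e^{-\gamma h_w}$. Split $b_v$ among the $w\in\mathrm{In}_\omega(v)$ in proportion to $e^{\gamma h_w}$. Let $A_w(\omega)$ and $B_w(\omega)$ be the totals of the two kinds that $w$ receives.

In each of $K$ rounds, every node $n$ draws a new batch. For each $w$ with $\tau(w)=t(n)$, it raises $h_w$ by one if the batch average of $A_w-B_w$ is positive, and lowers it by one otherwise. All updates of a round are simultaneous. As exceptions, $h_\top$ is always raised and $h_\bot$ is always lowered.

Draw one integer $\theta$ uniformly subject to $|\theta|<K-\Delta$. With the final heights, put

$$P(\omega)=\{v: h_w>\theta\ \text{ for all } w\in\mathrm{Out}_\omega(v)\},\qquad Q(\omega)=\{v: h_w\le\theta\ \text{ for all } w\in\mathrm{In}_\omega(v)\}.$$

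Step 3 uses only the following immediate properties of these sets.

**S1)** If $(u,v)$ is an arc on $\omega$, then $u\in P(\omega)$ implies $v\in P(\omega)$, and $v\in Q(\omega)$ implies $u\in Q(\omega)$.

**S2)** $\bot\notin P(\omega)$ and $\top\notin Q(\omega)$.

**S3)** If $\omega$ and $\omega'$ share their node of stage $\tau(v)$, then $v\notin P(\omega)\cap Q(\omega')$.

### 3.3 Label and decide

Start with $y_\top=L$ and $y_\bot=0$. The other indices are labelled one at a time, in a fixed order of nondecreasing stage. A scenario $\omega$ through the current node is *consistent* with the labels assigned so far if:

**C1)** $y_u-y_w\le\ell$ whenever $u$ and $w$ are labelled and $\omega$ has a balanced walk of weight $\ell$ from $u$ to $w$;

**C2)** every labelled index in $P(\omega)$ has label $L$, and every labelled index in $Q(\omega)$ has label 0.

To label $v$ at the realized node $n$ of stage $\tau(v)$, draw a new batch and *retain* its consistent scenarios. Impose $0\le y_v\le L$ together with the following bounds, in which $u$ and $w$ range over the labelled indices.

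| | Bound | Imposed when |
|---|---|---|
| (a) | $y_v\ge y_u-\ell$ | $(u,v,\ell)$ is stored at $n$, and a retained scenario has a balanced walk of weight $\ell$ from $u$ to $v$ |
| (a′) | $y_v\le y_w+\ell$ | $(v,w,\ell)$ is stored at $n$, and a retained scenario has a balanced walk of weight $\ell$ from $v$ to $w$ |
| (b) | $y_v\ge L$ | $v\in P(\omega)$ for a retained scenario $\omega$ |
| (b′) | $y_v\le0$ | $v\in Q(\omega)$ for a retained scenario $\omega$ |

Lemma 4.4 shows that these bounds never conflict. Take $y_v$ to be the largest lower bound.

A single threshold $\rho$ is drawn uniformly from $\{1,\dots,L\}$ at the start, independently of everything else. Set $X_v=1$ if $y_v\ge\rho$ and $X_v=0$ otherwise. Then decode the decisions of the current stage by (3).

### 3.4 Evaluation on demand

Regard step 3 as round $H+K+1$. The result of round $k$ at node $n$ is determined by its batches for that round and by the results of earlier rounds at the nodes of those sampled scenarios. In step 3 it also depends on the thresholds and on the labels already assigned.

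We compute a result only when it is requested, by recursion on the round, and keep it for later requests. The only outside requests come from the nodes of the realized scenario as they occur. The decisions have the same distribution as if all nodes had been processed in advance, and they are nonanticipative.

## 4 Finite-Sample Analysis

We first check the reduction and the cuts. We then bound the cost of the targets, and show that the labels meet the targets and the constraints with high probability. Assumptions A1–A4 are in force.

### 4.1 Lemma for the Binary Form.

*Problem (2) is feasible, $\mathrm{OPT}_B\le\mathrm{OPT}+\delta/8$, and $\sum_v(a_v+b_v)\le2J$ in every scenario. If $X$ satisfies $\mathcal I(\omega)$, then the decoded vector is $\delta$-feasible in $\omega$, and its cost is at most the binary cost of $X$.*

**Proof.** A binary vector satisfies $\mathcal I(\omega)$ exactly when it encodes integers that satisfy (4). In that case (5) shows that the binary and integer costs agree. Averaging the two inequalities in (4) gives $\delta$-feasibility, and convexity of $f_i$ gives the comparison of costs.

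Take an optimal policy $x^*$ for (1). Let $p_i$ be a nearest integer to $Dx_i^*$ and let $p_i'=D-p_i$. Both $p_i/D$ and $1-p_i'/D$ are within $1/D$ of $x_i^*$. Hence (4) holds, and the cost rises by at most $J/D\le\delta/8$.

Finally, the charges in (5) sum to $\varphi(0)+\varphi(D)-\min\varphi\le1$ for each of the $2J$ integer variables. ■

### 4.2 Lemma for Validity of the Cuts.

*Let $X^*$ be any feasible deterministic policy for (2). Whatever batches are drawn, $X_u^*(\omega)\le X_v^*(\omega)$ for every scenario $\omega$ and every arc $(u,v)$ of its graph. In particular, no scenario has a walk from $\top$ to $\bot$.*

**Proof.** The claim holds for implications. For cuts we use induction on the round. A cut $(u,v,\ell)$ at $n$ comes from a walk on some scenario $\omega'$ through $n$, made of implications and earlier cuts. Thus $X_u^*(\omega')\le X_v^*(\omega')$. Both variables are decided by stage $t(n)$, so this inequality holds on every scenario through $n$. ■

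### 4.3 Lemma for the Cost of the Targets.

*Let $U(\omega)=\sum_{v\notin P(\omega)}a_v(\omega)+\sum_{v\notin Q(\omega)}b_v(\omega)$. With the expectation taken over the scenario, the batches and $\theta$,*

$$E\,U\le(1+\varepsilon)(\mathrm{OPT}_B+\delta/8).$$

**Proof.** Fix the batches for the moment. Let $\bar A_w^k$ and $\bar B_w^k$ be the conditional means of $A_w$ and $B_w$, given the node of stage $\tau(w)$, after $k$ rounds of step 2. We drop the superscript when $k=K$.

Let $\xi_w$ be the sum, over the $K$ rounds, of the absolute errors of the batch averages for $w$ at that node. We have $|A_w-B_w|\le2J$, and each batch is independent of the earlier rounds. Averaging over the batches therefore gives

$$E\sum_w\xi_w\le 2J\nu K/\sqrt M\le\delta/8.\tag{6}$$

Let $X^*$ be an optimal deterministic policy for (2), and put $\mu_w=(1-X_w^*)\bar A_w+X_w^*\bar B_w$. By Lemma 4.2, the charge $a_v$ goes only to indices with $X_w^*\ge X_v^*$, and $b_v$ goes only to indices with $X_w^*\le X_v^*$. Since $X_w^*$ is determined at stage $\tau(w)$,

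$$E\sum_w\mu_w=E\sum_w\big[(1-X_w^*)A_w+X_w^*B_w\big]\le\mathrm{OPT}_B.\tag{7}$$

We next claim that the final heights satisfy

$$h_w<K\ \Rightarrow\ \bar A_w\le e^{4\gamma}(\mu_w+\xi_w),\qquad h_w>-K\ \Rightarrow\ \bar B_w\le e^{4\gamma}(\mu_w+\xi_w).\tag{8}$$

For $w=\bot$ we have $h_w=-K$ and $\mu_w=\bar A_w$. For $w=\top$ we have $h_w=K$ and $\mu_w=\bar B_w$. So (8) holds for the constants.

Consider any other $w$ with $h_w<K$, and let round $k+1$ be the last in which it was lowered. Then $\bar A_w^k\le\bar B_w^k+\xi_w$. In that round every difference of heights changes by at most 2, so every share changes by a factor between $e^{-2\gamma}$ and $e^{2\gamma}$. In each later round $h_w$ is raised, so no difference $h_w-h_{w'}$ decreases. During those rounds $A_w$ cannot increase and $B_w$ cannot decrease, on any scenario through the node. Hence

$$\bar A_w\le e^{2\gamma}\bar A_w^k\le e^{2\gamma}(\bar B_w^k+\xi_w)\le e^{4\gamma}(\bar B_w+\xi_w).$$

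As $\mu_w$ equals $\bar A_w$ or $\bar B_w$, this proves the first implication in (8). The second follows in the same way from the last round in which $h_w$ was raised.

If $v\notin P(\omega)$, some member of $\mathrm{Out}_\omega(v)$ has height at most $\theta$. The indices of height above $\theta+\Delta$ then receive at most a fraction $\nu e^{-\gamma\Delta}\le\gamma$ of $a_v$. Likewise, if $v\notin Q(\omega)$, the indices of height at most $\theta-\Delta$ receive at most a fraction $\gamma$ of $b_v$. Therefore

$$(1-\gamma)\,U\le\sum_{w:\,h_w\le\theta+\Delta}A_w+\sum_{w:\,h_w>\theta-\Delta}B_w.$$

The height $h_w$ is determined at stage $\tau(w)$, so in expectation we may replace $A_w,B_w$ by $\bar A_w,\bar B_w$. Since $|\theta|<K-\Delta$, the bounds (8) apply to every term.

A given $w$ appears in both sums for at most $2\Delta$ of the $2\lceil\Delta/\gamma\rceil+1$ values of $\theta$. This is a fraction of at most $\gamma$, and $h_w,\mu_w,\xi_w$ do not depend on $\theta$. Using (6) and (7),

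$$E\,U\le e^{4\gamma}\,\frac{1+\gamma}{1-\gamma}\,(\mathrm{OPT}_B+\delta/8).$$

For $\gamma=\varepsilon/10\le0.1$, the factor in front is at most $e^{0.61\varepsilon}\le2^\varepsilon\le1+\varepsilon$. ■

### 4.4 Lemma for Extension of the Labels.

*If S1 and S3 hold, the bounds imposed on $y_v$ in step 3 can always be met simultaneously.*

**Proof.** All bounds are integers, every lower bound is at most $L$, and every upper bound is at least 0. It remains to compare a lower bound supplied by a retained scenario $\omega$ with an upper bound supplied by a retained scenario $\omega'$. Both scenarios pass through $n$, so every cut stored at $n$ is an arc on both.

*Bounds (a) and (a′).* Let the bounds be $y_u-\ell$ and $y_w+\ell'$, and suppose first that $\ell'\le\ell$. On $\omega$, take the balanced walk of weight $\ell$ from $u$ to $v$, and append the stored cut $(v,w,\ell')$. The old cuts have weight at most $\ell/2$, and the new one has weight at most $(\ell+\ell')/2$. The longer walk is therefore balanced. Since $\omega$ is consistent, $y_u-y_w\le\ell+\ell'$, as required.

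If $\ell<\ell'$, place the stored cut $(u,v,\ell)$ in front of the balanced walk on $\omega'$, and use the consistency of $\omega'$.

*Bounds (b) and (a′).* Here $v\in P(\omega)$ and $(v,w)$ is an arc on $\omega$. By S1 and C2, $y_w=L$, so the upper bound is at least $L$.

*Bounds (a) and (b′).* Here $v\in Q(\omega')$ and $(u,v)$ is an arc on $\omega'$. By S1 and C2, $y_u=0$, so the lower bound is at most 0.

*Bounds (b) and (b′).* By S3 these cannot both be imposed. ■

### 4.5 Lemma for Feasibility.

*Suppose that $P$ and $Q$ satisfy S1–S3 and do not depend on the randomness of step 3. With probability at least $1-\delta/(4J)$, the output $X$ on the realized scenario $\omega$ satisfies $\mathcal I(\omega)$, equals 1 on $P(\omega)$, and equals 0 on $Q(\omega)$.*

**Proof.** When only $\top$ and $\bot$ are labelled, every scenario is consistent, by Lemma 4.2 and S2. We bound the probability that the realized scenario first becomes inconsistent when $v$ is labelled. Condition on its node $n$ of stage $\tau(v)$.

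We use one observation repeatedly. Let $\mathcal E$ be a set of scenarios through $n$, chosen independently of a given batch at $n$ and of the continuation of $\omega$. If $\mathcal E$ has conditional probability $\pi$, then

$$\Pr(\omega\in\mathcal E\text{ and the batch misses }\mathcal E)=\pi(1-\pi)^M\le1/M.\tag{9}$$

By Lemma 4.4, $y_v$ satisfies every bound that is imposed. Walks of weight at least $L$, and walks from $v$ to itself, cannot violate C1. So a consistent $\omega$ can become inconsistent only in one of three ways.

(i) It has a balanced walk of some weight $\ell<L$ between $v$ and a labelled index, and the corresponding cut is not stored at $n$. Fix the index, the direction and $\ell$, and let $j$ be the round that creates cuts of weight $\ell$. The set of scenarios with such a walk is determined by the rounds before $j$. Apply (9) to the batch of round $j$ at $n$.

(ii) It has such a walk, and no retained scenario has a balanced walk with the same start, end and weight. The set of consistent scenarios with such a walk is determined before the batch for $v$ is drawn. Apply (9) to that batch.

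(iii) It has $v\in P(\omega)$ while no retained scenario does, or the same holds for $Q$. Apply (9) as in (ii).

Each of (i) and (ii) comprises at most $2\nu L$ events, and (iii) comprises two. Summing over $v$, the realized scenario is consistent with all the labels except with probability at most $6\nu^2L/M\le\delta/(8J)$.

Suppose that it is consistent. By C2, $X$ equals 1 on $P(\omega)$ and 0 on $Q(\omega)$ for every $\rho$. By C1, each $(u,v)\in\mathcal I(\omega)$ has $y_u\le y_v+1$, so it can be violated only if $\rho=y_u$. The labels do not depend on $\rho$. Hence the probability that $\rho$ equals some label is at most $\nu/L\le\delta/(8J)$. ■

### 4.6 Theorem for Approximation and Complexity.

*Under A1–A4, the algorithm implements a randomized policy for (1) with the following properties.*

*a) Its decisions are $\delta$-feasible with probability at least $1-\delta$.*

*b) Its expected cost is at most $(1+\varepsilon)\mathrm{OPT}+\delta$.*

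*c) Over the whole horizon it uses $N^{O(\varepsilon^{-2}\log N)}$ simulator calls, cost evaluations and arithmetic operations. The constant in the exponent is absolute.*

*d) The stage 0 decision can be computed from a sample tree of that size whose shape depends only on $J,T,\varepsilon,\delta$.*

**Proof.** On the event of Lemma 4.5, $X$ satisfies $\mathcal I(\omega)$ and its binary cost is at most $U(\omega)$. By Lemma 4.1, the decoded vector is then $\delta$-feasible and costs at most $U(\omega)$. This proves a).

Outside that event the decoded vector still lies in $[0,1]^J$, so it costs at most $J$. By Lemmas 4.1 and 4.3, the expected cost is at most

$$(1+\varepsilon)(\mathrm{OPT}+\delta/4)+\delta/4\le(1+\varepsilon)\mathrm{OPT}+\delta.$$

This proves b).

A node draws at most $\nu M$ scenarios in any round. Let $s_k$ be the largest number of calls needed to obtain the results of rounds $1,\dots,k$ at all nodes of one scenario. Then $s_0=0$ and

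$$s_k\le s_{k-1}+(T+1)\nu M\,(1+s_{k-1}).$$

Hence $1+s_k\le(1+(T+1)\nu M)^k$. The base is polynomial in $N$, and there are $H+K+1=O(\varepsilon^{-2}\log N)$ rounds.

The work for each sampled scenario is polynomial in $N$. In particular, to find the balanced walks of weight $\ell$, delete the cuts heavier than $\ell/2$ and search over pairs consisting of an index and an accumulated weight. Looking up stored results does not affect the bound. This proves c).

For d), equip the root with batches for all rounds. Recursively, equip each new vertex on a scenario of a round $k$ batch with batches for the rounds before $k$. This tree has a fixed shape and satisfies the same size bound. It contains a batch for every request that can arise at stage 0. If several vertices represent the same node, use for each round the batch at the vertex where it is first requested. ■

### 4.7 Corollary for Monotone Integer Programs.

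*Let the $J$ variables range over $\{0,\dots,D\}$. Suppose that each scenario has at most $m$ constraints, each of the form $F(x_i)\le G(x_j)$ with $F$ and $G$ nondecreasing. Assume A3 and A4, and put $N=(JD+m+T)/(\varepsilon\delta)$.*

*a) If each $f_i(\cdot,\omega)$ is convex with values in $[0,1]$, then parts a)–c) of Theorem 4.6 hold with exact feasibility in place of $\delta$-feasibility.*

*b) Take $\varepsilon=1$. With $N^{O(\log N)}$ calls and operations one can implement a policy that, with probability at least $1-\delta$, satisfies all constraints and is coordinatewise no larger than any policy that is feasible in all scenarios.*

**Proof.** For a), apply the binary encoding directly to the given variables. Then $\mathrm{OPT}_B=\mathrm{OPT}$, and the charges again total at most $2J$. The rest of the proof is unchanged.

For b), omit step 2. Take $P(\omega)=\emptyset$, and let $Q(\omega)$ consist of the indices not reachable from $\top$ on $\omega$. Properties S1–S3 hold, so Lemma 4.5 applies. On its event the output is 0 on $Q(\omega)$. By Lemma 4.2, every feasible policy equals 1 outside $Q(\omega)$. ■

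## 5 Lower Bounds

A *sample tree of fixed shape* is a rooted tree of depth $T$ chosen before sampling. Each edge is filled in by an independent one-step transition from the node assigned to its upper end. A method sees all the sampled nodes and the data of the resulting scenarios. The first result shows that, for fixed $\varepsilon$, the logarithm in the exponent cannot be improved for such trees.

### 5.1 Theorem for the Size of the Sample Tree.

*There is a constant $c>0$ such that the following holds for a sequence of problem sizes with $\varepsilon=1$ and $N\to\infty$. Suppose that a method satisfies a) and b) of Theorem 4.6 on all instances of such a size obeying A1–A4. If it computes its stage 0 decision from a sample tree of fixed shape, then that tree has at least $N^{c\log N}$ leaves.*

**Proof.** Let $T$ be large, $q=2^T$ and $\delta=8^{-T}/10$. Each stage $t<T$ has variables $z_{t,1},\dots,z_{t,q}$. Stage 0 has two more: $x$, whose cost is $x$, and $\bar x$, which is subject to $\bar x\ge1$. All other costs are zero. Every nonterminal node has $2q$ equally likely children $(i,-)$ and $(i,+)$, $i=1,\dots,q$.

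Assign an ordered pair of variables to each node, starting with $(\bar x,x)$ at the root. If a node of stage $t$ has the pair $(u,v)$, its child $(i,-)$ has $(u,z_{t,i})$ and its child $(i,+)$ has $(z_{t,i},v)$.

Each node also has a hidden bit. Independently for each node and each $i$, the bit of child $(i,-)$ is uniform. The bit of child $(i,+)$ is the same if the parent's bit is 1, and is the opposite otherwise. A leaf with the pair $(u,v)$ imposes $u\le v$ if its bit is 1. The bits are drawn once and define the instance. Setting all variables to 1 is always feasible.

*Root bit 0.* Take $\bar x=1$ and $x=0$. We maintain $u\le v$ at every node whose bit is 1. At such a node, put $z_{t,i}=u$. At a node with bit 0, exactly one of $(i,-)$ and $(i,+)$ has bit 1, and we put $z_{t,i}=u$ or $z_{t,i}=v$ respectively. Thus $\mathrm{OPT}=0$, and b) gives $\Pr(x>1/2)\le2\delta$.

*Root bit 1.* By Hoeffding's inequality, except with probability $(2q)^Te^{-q/8}=o(1)$, every nonterminal node with bit 1 has at least $q/4$ indices $i$ for which both children have bit 1. For any choice of $z_{t,i}$, one of those two children inherits at least half of the gap $u-v$.

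Suppose that $x\le1/2$ and $\bar x\ge1-\delta$, so the gap at the root is at least $1/4$. With probability at least $8^{-T}$, the scenario then ends at a leaf with bit 1 and gap at least $2^{-T}/4>2\delta$. If instead $\bar x<1-\delta$, failure is certain. So a) gives $\Pr(x\le1/2)\le8^T\delta+o(1)=0.1+o(1)$.

For large $T$, the stage 0 decision therefore distinguishes the two root bits with advantage at least $1/2$.

Call a node *exposed* if it is a sampled leaf, or if both its children $(i,-)$ and $(i,+)$ are exposed for some $i$. The set of sampled leaves is independent of the bits. Given this set, the observations below an unexposed node have a law that does not depend on its bit. This follows by induction: for each $i$ one child is unexposed and uninformative, and the other has a uniform bit. Hence the root must be exposed with probability at least $1/2$.

We claim that a forest of fixed shape with $S$ leaves, sampled below a node of height $k$, exposes that node with probability at most $S/q^{k/2}$. This is clear for $k=0$. For $k>0$, condition on the first transitions, and let $S_{i,\pm}$ be the number of leaves sent to child $(i,\pm)$. The later transitions are independent, and $E[S_{i,-}S_{i,+}]\le S^2/(2q)^2$. By induction the probability is at most

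$$\min\Big\{1,\ \sum_{i=1}^q\frac{E[S_{i,-}S_{i,+}]}{q^{k-1}}\Big\}\le\min\Big\{1,\frac{S^2}{q^k}\Big\}\le\frac S{q^{k/2}}.$$

The sample tree thus has at least $q^{T/2}/2=2^{T^2/2-1}$ leaves. Since $N\le2^{5T}$ for large $T$, the result follows. ■

The second result shows that the restriction to two variables cannot simply be dropped. Its construction combines the secret sharing of Shamir (1979) with the soundness argument of Lund et al. (1992).

### 5.2 Proposition for Three Variables per Inequality.

*For every $T\ge1$ there is a family of feasible programs with variables in $[0,1]$, zero costs, and at most three variables per inequality, with $\varepsilon=1$ and $N=O(T^6)$, for which the following holds. Any method that is $\delta$-feasible with probability at least $1-\delta$ on every member must, in the worst case, make at least $2^T$ simulator calls before its stage 0 decision. The calls may be adaptive.*

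**Proof.** Choose a prime $q$ with $20T<q\le40T$, and let $\delta=1/(100Tq^2)$. The outcomes $r_1,\dots,r_T$ are independent and uniform on $\mathbb F_q\setminus\{0\}$.

Each node has a hidden value $\chi\in\mathbb F_q$ and an independent uniform slope $\sigma\in\mathbb F_q$. Its child $r$ has the value $\chi+\sigma r$. The root value is uniform. Write $\chi_t$ for the value at stage $t$ of a scenario.

The variables of stage $t$ are $x_{t,v}$ and, for $t<T$, $u_{t,v,s}$, where $v,s\in\mathbb F_q$. The constraints are

$$\sum_vx_{0,v}=1,\qquad\sum_su_{t,v,s}=x_{t,v},\qquad x_{t+1,w}=\sum_su_{t,\,w-sr_{t+1},\,s},\qquad x_{T,\chi_T}\ge1.$$

Putting all mass on $(v,s)=(\chi,\sigma)$ at every node is feasible. Using partial sums, write each equation as at most $q$ equations in three variables, and each of those as two inequalities. This gives $J+m=O(Tq^2)$ and $N=O(T^6)$. Under $\delta$-feasibility, each displayed equation holds to within $\kappa=3q\delta$.

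Let $G_t$ be the event that the equations involving only stages $0,\dots,t$ hold to within $\kappa$. Put $Z_t=x_{t,\chi_t}1_{G_t}$. For $t<T$, on $G_t$ we have $\sum_{v,s}u_{t,v,s}\le1+2Tq\kappa\le2$. If $v\ne\chi$, the equation $v+sr=\chi+\sigma r$ has at most one solution $r$. Hence

$$EZ_{t+1}\le EZ_t+2\kappa+\frac2{q-1}.$$

The guarantee gives $EZ_T\ge(1-\delta)^2$, and therefore $EZ_0\ge0.8$.

The values at any set of fewer than $2^k$ leaves below a node of height $k$ are independent of that node's value. This is trivial for $k=0$. For $k>0$, at most one child has $2^{k-1}$ or more of these leaves. The other children are uninformative by induction, and the value of a single child is uniform whatever the parent's value.

A simulator call reveals the value of one leaf. Consequently every transcript of fewer than $2^T$ calls has the same probability under all root values. The stage 0 decision is then independent of $\chi_0$, so $EZ_0\le2/q\le0.1$. This is a contradiction. ■

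## 6 Conclusions

For feasible multistage programs with two variables per inequality, bounded variables, and nonnegative separable convex Lipschitz costs, a restartable simulator gives a quasi-polynomial approximation scheme. Stagewise independence, a small state dimension and relatively complete recourse are all unnecessary. As in MSD, scenario generation can be separated from optimization. Theorems 4.6 and 5.1 determine the cost of doing so: for fixed $\varepsilon$, the worst-case size of a sample tree of fixed shape is $N^{\Theta(\log N)}$.

The result has several limits. The constraints hold with high probability and, for continuous variables, up to a tolerance. The relative error $\varepsilon$ enters the exponent, so we do not obtain quasi-polynomial work when $\varepsilon$ is inverse polynomial. The constants are too large for the algorithm to be practical as stated. Finally, Theorem 5.1 leaves open whether a method that lets the optimization direct the simulator could need only polynomially many scenarios.

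## 7 References

[1] Agrawal, S., M. Zadimoghaddam and V. Mirrokni 2018, "Proportional allocation: simple, distributed, and diverse matching with high entropy," *Proceedings of the 35th International Conference on Machine Learning*.

[2] Calafiore, G. and M.C. Campi 2005, "Uncertain convex programs: randomized solutions and confidence levels," *Mathematical Programming*, 102:25–46.

[3] Cetin, S., Y. Chen and D.A. Goldberg 2025, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

[4] Chen, Y. and D.A. Goldberg 2018, "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227.

[5] Fischer, E., E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky 2002, "Monotonicity testing over general poset domains," *Proceedings of the 34th ACM Symposium on Theory of Computing*, 474–483.

[6] Hochbaum, D.S., N. Megiddo, J. Naor and A. Tamir 1993, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality," *Mathematical Programming*, 62:69–83.

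[7] Hochbaum, D.S. and J. Naor 1994, "Simple and fast algorithms for linear and integer programs with two variables per inequality," *SIAM Journal on Computing*, 23:1179–1192.

[8] Lan, G. 2022, "Complexity of stochastic dual dynamic programming," *Mathematical Programming*, 191:717–754.

[9] Lan, G. and Z. Zhou 2021, "Dynamic stochastic approximation for multi-stage stochastic optimization," *Mathematical Programming*, 187:487–532.

[10] Leclère, V. 2026, "SDDP has polynomial iteration complexity in the horizon," arXiv:2610.12713.

[11] Liu, R.P. 2020, "On feasibility of sample average approximation solutions," *SIAM Journal on Optimization*, 30; arXiv:1904.00137.

[12] Lund, C., L. Fortnow, H. Karloff and N. Nisan 1992, "Algebraic methods for interactive proof systems," *Journal of the ACM*, 39:859–868.

[13] Maggioni, F., F. Dabbene and G.Ch. Pflug 2025, "Sampling methods for multi-stage robust optimization problems," *Annals of Operations Research*.

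[14] McShane, E.J. 1934, "Extension of range of functions," *Bulletin of the American Mathematical Society*, 40:837–842.

[15] Parnas, M. and D. Ron 2007, "Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms," *Theoretical Computer Science*, 381:183–196.

[16] Sen, S. and Z. Zhou 2014, "Multistage stochastic decomposition: a bridge between stochastic programming and approximate dynamic programming," *SIAM Journal on Optimization*, 24:127–153 (manuscript revised February 2012).

[17] Şen, B., Y. Hu and D. Kuhn 2026, "Multistage conditional compositional optimization," arXiv:2604.14075.

[18] Shamir, A. 1979, "How to share a secret," *Communications of the ACM*, 22:612–613.

[19] Shapiro, A. 2006, "On complexity of multistage stochastic programs," *Operations Research Letters*, 34:1–8.

[20] Sleator, D.D. and R.E. Tarjan 1983, "A data structure for dynamic trees," *Journal of Computer and System Sciences*, 26:362–391.

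[21] Swamy, C. and D.B. Shmoys 2012, "Sampling-based approximation algorithms for multistage stochastic optimization," *SIAM Journal on Computing*, 41:975–1004.

[22] Vayanos, P., D. Kuhn and B. Rustem 2012, "A constraint sampling approach for multi-stage robust optimization," *Automatica*, 48:459–471.

[23] Zhang, J. and P. Jaillet 2025, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392.
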